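# Over-Parameterization Costs Only a Burn-In in Multinomial Logit Bandits with Non-Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *multinomial logit* (MNL) contextual bandits whose utility is a smooth non-linear function of $d_w$ parameters. Hwang, Kim and Oh [1] obtain regret of order $d_w\sqrt T$ when the squared loss grows quadratically, with constant $\mu$, away from the set of parameters equivalent to the true one. That set can have almost full dimension, so we ask whether redundant parameters must be paid for. When the parameters range over the unit ball, we show that they cost only an additive burn-in. Let $K$ be the assortment size, $\kappa$ the usual MNL instance constant, and $d_\mu=K/\mu$. For $d_w\ge d_\mu\gtrsim\log\frac1{\kappa\mu}$ and all $T$ above a polynomial threshold, the minimax regret is
$$
\tilde\Theta\Big(d_\mu^{3/4}\sqrt{\tfrac{T}{\kappa\mu}}+\tfrac{d_\mu d_w}{\kappa\mu}\Big).
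$$
Our algorithm solves one maximum-likelihood problem and otherwise runs in polynomial time. The lower bounds hide the best item behind a coset code.

## 1 Introduction

In the MNL contextual bandit, an agent repeatedly offers at most $K$ of $N$ items and observes which one, if any, is bought. Most of the theory treats linear utilities; see [4]. Zhang and Luo [2] allow general utilities, with regret polynomial in $N$. Hwang, Kim and Oh [1] remove the dependence on $N$ for smooth parametric utilities. They build on Liu and Wang [3], who explore uniformly, fit a pilot estimator, and then act optimistically in a linearized model.

The geometric condition of [3] requires a unique true parameter. The condition of [1] only requires growth away from the *equivalence set* of all parameters that represent the true utility. It therefore admits models with arbitrarily many redundant parameters. The regret bound of [1] nevertheless charges $\sqrt T$ for each of them.

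*Under this geometric condition, how must the regret depend on the number of parameters?*

Our contributions are as follows.

- We give an algorithm whose $\sqrt T$ term **does not depend on $d_w$**. The number of parameters enters only an additive term that is polylogarithmic in $T$ (Theorem 1).
- We prove that **both terms are optimal** up to logarithmic factors, jointly in $T,d_w,K,\kappa$ and $\mu$ (Theorem 2). For fixed $K$ and $\kappa$, the minimax regret is $\tilde\Theta(\mu^{-5/4}\sqrt T+\mu^{-2}d_w)$.
- We show that the shape of the parameter set matters. If the ball is replaced by a simplex, regret $\Omega(\sqrt{d_wT})$ can be unavoidable even though $d_\mu=O(\log d_w)$ (Proposition 1).

**Table 1.** Regret with non-linear utilities. The last two rows assume global quadratic growth on the unit ball and $d_w\ge d_\mu$.

| Result | Structure | Regret, up to logarithms |
|---|---|---|
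| Zhang and Luo [2] | Lipschitz class | $K^2\sqrt{d_wNT}$ |
| Liu and Wang [3] (single action) | Unique minimizer | $\mu^{-1}d_w^2\sqrt T$ |
| Hwang, Kim and Oh [1] | Equivalence set | $(\kappa^{-3/2}+\kappa^{-2}\mu^{-1})d_w\sqrt T$ |
| **Theorem 1** (upper bound) | Equivalence set | $d_\mu^{3/4}\sqrt{T/(\kappa\mu)}+d_\mu d_w/(\kappa\mu)$ |
| **Theorem 2** (lower bound) | Equivalence set | The same |

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $L=\log(4T)$. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants, and a tilde also hides logarithms.

### 2.1 Problem Setting

**MNL contextual bandits.** In round $t$ the agent sees contexts $X_t=(x_{t1},\dots,x_{tN})\in\mathcal X^N$ and revenues $r_{ti}\in[0,1]$. It offers $S_t\in\mathcal S=\{S\subset[N]:|S|\le K\}$, where $K\le N$. Given utilities $u$, the user chooses $i\in S\cup\{0\}$ with probability proportional to $e^{u_i}$, where $u_0=0$ and $r_{t0}=0$. The expected revenue is
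$$
R_t(S,u)=\frac{\sum_{i\in S}r_{ti}e^{u_i}}{1+\sum_{i\in S}e^{u_i}}.
$$
The true utilities are $u^*_{ti}=f_{w^*}(x_{ti})$. The agent observes the choice $i_t$, and
$$
\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{S\in\mathcal S}R_t(S,u_t^*)-R_t(S_t,u_t^*)\Big].
$$
We write $p(\cdot\mid X,S,w)$ for the choice distribution under $f_w$.

**Assumption 1 (Realizability).** The class $\{f_w:w\in\mathcal W\}$ is known, $\mathcal W$ is the closed unit ball of $\mathbb R^{d_w}$, and $w^*\in\mathcal W$.

**Assumption 2 (Boundedness).** For every $x$, the map $w\mapsto f_w(x)$ is $C^2$, with $\|\nabla f_w(x)\|\le1$ and $\|\nabla^2f_w(x)\|_{\rm op}\le1$. Moreover, $p(0\mid X,S,w)\,p(i\mid X,S,w)\ge\kappa>0$ for all $w,X,S$ and $i\in S$.

These are the assumptions of [1], with the derivative bounds normalized to one and with $\mathcal W$ equal to the whole ball. The equivalence set and the distance to it are
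$$
\mathcal W^*=\{w\in\mathcal W:f_w=f_{w^*}\text{ on }\mathcal X\},\qquad D(w)=\min_{\tilde w\in\mathcal W^*}\|w-\tilde w\|.
$$

### 2.2 Challenges of Over-Parameterization

A large equivalence set does not make the function class small near the truth. Take $f_{(a,v)}(x)=a\phi_v(x)$ with true coefficient $a=0$, where $\{\phi_v\}$ is any smooth family bounded below by a positive constant. Then $\mathcal W^*$ has codimension one and the squared loss grows quadratically. Yet every neighborhood of $\mathcal W^*$ contains a scaled copy of the whole family $\{\phi_v\}$, so local covering numbers still depend on $d_w$. We therefore use maximum likelihood only to get close to $\mathcal W^*$, and then switch to a local method.

## 3 Main Results

### 3.1 Algorithm: Refine-MNL

Let $\mu$ and $\rho_0$ be the constants in Assumption 4 below, and put
$$
d_\mu=K/\mu,\qquad \nu=\kappa\mu .
$$
Summing the bound in Assumption 2 over an assortment of size $K$ gives $\nu d_\mu=\kappa K\le1/4$. The algorithm uses a coarse radius $\rho$ and a fine radius $\varepsilon$, given by
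$$
\rho=\min\Big\{\rho_0,\frac1{10\sqrt{d_\mu}}\Big\},\qquad \varepsilon^2=\min\Big\{\rho^2,\frac{d_\mu^{1/4}}{\sqrt{\nu T}}\Big\}.
$$
Its remaining parameters are
$$
n_1=\Big\lceil\frac{200d_wL}{\nu\rho^2}\Big\rceil,\quad \eta=\frac{\nu\varepsilon^2}{768KL},\quad n_2=\Big\lceil\frac{4L}{\eta\mu}\Big\rceil,\quad t_0=n_1+n_2,
$$
$$
B=\sqrt{d_\mu L^2+\varepsilon^4T},\qquad\lambda=B^2/\varepsilon^2,\qquad\beta=13B .
$$

**Phase I: pilot estimation.** For $n_1$ rounds, offer $S_t\sim\mathrm{unif}(\mathcal S)$. Let $\hat w_0$ maximize the likelihood of these observations over $\mathcal W$.

**Phase II: refinement.** Start from $w=\hat w_0$. For $n_2$ rounds, offer $S_t\sim\mathrm{unif}(\mathcal S)$, set $q=p(\cdot\mid X_t,S_t,w)$, and update
$$
G=\sum_{i\in S_t}\Big(\frac{\mathbf 1\{i_t=i\}}{q_i}-\frac{\mathbf 1\{i_t=0\}}{q_0}\Big)\nabla f_w(x_{ti}),\qquad w\leftarrow\Pi_{\mathcal W}(w+\eta G),
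$$
where $\Pi_{\mathcal W}$ is the Euclidean projection. Call the last iterate $\hat w$.

**Phase III: optimistic exploration.** Let $g_{ti}=\nabla f_{\hat w}(x_{ti})$ and $g_{t0}=0$. Let $\bar g_t$ and $C_t$ be the mean and covariance of $g_{ti}$ when $i\sim q_t:=p(\cdot\mid X_t,S_t,\hat w)$. In each round $t>t_0$, compute
$$
V_t=\lambda I+\sum_{t_0<s<t}C_s,\qquad\hat\theta_t=V_t^{-1}\sum_{t_0<s<t}(g_{s,i_s}-\bar g_s),
$$
$$
z_{ti}=f_{\hat w}(x_{ti})+g_{ti}^\top\hat\theta_t+\beta\|g_{ti}\|_{V_t^{-1}},
$$
and offer $S_t\in\arg\max_{S\in\mathcal S}R_t(S,z_t)$.

As in [1], the pilot estimator requires an oracle for a non-convex problem. Every other step is linear algebra or a static assortment problem, which is solvable in polynomial time [5].

### 3.2 Regret Bound

**Assumption 3 (Stochastic context during exploration).** In each of the first $t_0$ rounds, $X_t$ is drawn from an unknown distribution $\mathcal D$, independently of the past. Later contexts, and all revenues, may be chosen by an adaptive adversary.

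**Assumption 4 (Geometric condition).** For some $\mu\in(0,K]$ and $\rho_0\in(0,\infty]$, every $w\in\mathcal W$ satisfies
$$
\ell_{\rm sq}(w):=\mathbb E_{X\sim\mathcal D,\,S\sim\mathrm{unif}(\mathcal S)}\sum_{i\in S}\big(f_w(x_i)-f_{w^*}(x_i)\big)^2\ \ge\ \frac\mu2\min\{D(w),\rho_0\}^2 .
$$

**Discussion of assumptions.** The condition of [1] is $\ell_{\rm sq}\ge\frac12\min\{\mu D^2,\tau D^\gamma\}$ with $0<\gamma<2$. It implies the inequality above with $\rho_0=(\tau/\mu)^{1/(2-\gamma)}$. The normalization $\mu\le K$ can be arranged by decreasing $\mu$.

For an example with $d_w\gg d_\mu$, take the quadratic network $f_U(x)=\frac12\|U^\top x\|^2$, where $U\in\mathbb R^{d\times n}$ has any width $n\ge d$. Let the contexts be uniform on the unit sphere and $N\ge2K$, so that $\mathbb E|S|\ge K/2$. Write $A=UU^\top$, and suppose that the true matrix satisfies $A_*\succeq aI$. Polar decomposition gives
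$$
D(U)\le\|A^{1/2}-A_*^{1/2}\|_F\le a^{-1/2}\|A-A_*\|_F .
$$
Since $\mathbb E(x^\top Mx)^2\ge2\|M\|_F^2/(d(d+2))$ for symmetric $M$, Assumption 4 holds with $d_\mu=2d(d+2)/a$ at every width.

Not every form of over-parameterization satisfies the condition. Adding neurons beyond those of a teacher network can destroy conditions of this kind [7].

**Theorem 1 (Upper bound).** Under Assumptions 1–4, with probability at least $1-3/T$, Refine-MNL satisfies
$$
\mathrm{Regret}_T=O\Big(L^2\Big[d_\mu^{3/4}\sqrt{\frac T{\kappa\mu}}+\frac{d_w+d_\mu}{\kappa\mu\rho^2}\Big]\Big).
$$
The same bound holds in expectation. If $d_w\ge d_\mu$ and $\rho_0\ge d_\mu^{-1/2}$, the second term in brackets is $O(d_\mu d_w/(\kappa\mu))$.

**Theorem 2 (Lower bound).** There is an absolute constant $C$ such that the following holds. Suppose that
$$
\kappa K\le\frac1{250},\qquad C\log\frac1{\kappa\mu}\le d_\mu\le d_w,\qquad T\ge C\,\frac{d_\mu^{9/2}+d_\mu^2d_w}{\kappa\mu}.
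$$
Then for every policy there is an instance satisfying Assumptions 1–4 with $\rho_0=\infty$ on which
$$
\mathbb E\,\mathrm{Regret}_T=\Omega\Big(\frac{d_\mu^{3/4}}{\log^{1/4}(1/(\kappa\mu))}\sqrt{\frac T{\kappa\mu}}+\frac{d_\mu d_w}{\kappa\mu}\Big).
$$
The instance has unit revenues and one fixed catalog, of size polynomial in $K$, $d_w$ and $1/(\kappa\mu)$.

**Discussion of Theorems 1 and 2.** When $d_w\ge d_\mu$, our leading term improves on the term $\kappa^{-2}\mu^{-1}d_w\sqrt T$ of [1] by a factor of at least $d_w/(\kappa d_\mu^{1/4})$, up to logarithms. The model can have about $d_\mu^{-1/4}\sqrt{\kappa\mu T}$ parameters before they affect the order of the regret. Since $\kappa K\le1/4$ always holds, the first condition of Theorem 2 excludes only a constant-factor range.

The next result shows that the ball cannot be replaced by an arbitrary convex subset.

**Proposition 1.** Let $\kappa K\le1/250$. For arbitrarily large $d_w$ and every $T\ge d_w^3$, there is a class of affine utilities, parameterized by a simplex inside the unit ball, with the following property. Every policy has expected regret $\Omega(\sqrt{d_wT})$ on some instance from this class that satisfies Assumptions 2–4 with $d_\mu=O(\log d_w)$ and $\rho_0=\infty$.

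### 3.3 Regret Analysis

Complete proofs are in the appendix. In Lemmas 2–4 we assume $t_0<T$.

**Gradients on the equivalence set.** Quadratic growth demands curvature $\mu$ in every direction that changes the utility to first order. Bounded gradients supply total curvature of only $2K$, so there are few such directions.

**Lemma 1 (Low-dimensional gradients).** For every $\tilde w\in\mathcal W^*$, the span of $\{\nabla f_{\tilde w}(x):x\in\mathcal X\}$ has dimension at most $2d_\mu$. If $\tilde w$ is isolated in $\mathcal W^*$, then $d_w\le2d_\mu$.

The first claim covers all contexts, including those never seen during exploration. The second shows that the regime $d_w\gg d_\mu$ cannot occur with a unique minimizer, as in [3].

**Convergence of the estimators.** Phase I is the only phase whose length depends on $d_w$, and the accuracy required of it does not depend on $T$.

**Lemma 2 (Pilot).** With probability at least $1-1/T$, we have $D(\hat w_0)\le\rho/2$.

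**Lemma 3 (Refinement).** Given $D(\hat w_0)\le\rho/2$, with probability at least $1-1/T$ we have $D(\hat w)\le\varepsilon$.

**Confidence set.** By Lemmas 1 and 3, all features $g_{ti}$ lie within distance $\varepsilon$ of one subspace of dimension at most $2d_\mu$. The large regularizer suppresses the remaining directions, so the algorithm never has to find this subspace.

**Lemma 4 (Confidence set).** Suppose $D(\hat w)\le\varepsilon$. Let $\tilde w\in\mathcal W^*$ be nearest to $\hat w$, and put $\theta=\tilde w-\hat w$ and $\omega_t=\operatorname{tr}(V_t^{-1}C_t)$. Then $\sum_{t>t_0}\omega_t\le6d_\mu L$. Moreover, with probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all $t_0<t\le T$.

**Idea of the lower bound.** After $m$ rounds of refinement, the linearization error is about $d_\mu/(\nu m)$. Our analysis amplifies it by $\sqrt{d_\mu}$, and balancing the result against $m$ gives the exponent $3/4$.

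For misspecified linear bandits this amplification is necessary [8, 9]. The standard hard instances do not suffice here. With polynomially many items they have only polynomially many possible parameters, which uniform exploration would identify cheaply. We instead let the best item be the coset containing a hidden codeword. Any small set of coordinates of the codeword is then independent of the best item. Codewords are also far enough apart that a function with bounded Hessian can decode them.

## 4 Conclusion

Under quadratic growth around the equivalence set, $K/\mu$ replaces $d_w$ in the $\sqrt T$ term. Each further parameter costs $\tilde\Theta(K/(\kappa\mu^2))$ in total regret. Our algorithm needs to know $\kappa$, $\mu$ and $\rho_0$, and our lower bounds use purpose-built classes. Adapting to unknown constants and finding the rates for specific architectures remain open.

## Appendix A Related Works

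**Non-linear bandits.** The closest works are [1] and [3]. From them we take the pilot estimator and the heavily regularized linearization. Terekhov [10] also uses a stochastic gradient stage. He obtains $\tilde O(T^{4/5})$ regret independent of the number of hidden weights, assuming pre-trained weights, local convexity and few actions. Kernel and neural tangent kernel methods [12, 13] replace the dimension by a log-determinant. Here that quantity is controlled by the geometric condition itself. Covariance weighting for MNL bandits appears in [4], and confidence widths enlarged for misspecification appear in [9].

**Non-isolated minima.** Rebjock and Boumal [6] prove that quadratic growth of a $C^2$ function is equivalent to the Morse–Bott property. Lemma 1 is a variant of the resulting spectral gap that also covers boundary points and unseen contexts. Stochastic gradient methods near a manifold of minima are studied in [11]. Lemma 2 follows the standard Hellinger analysis of maximum likelihood [14].

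**Lower bounds.** We combine near-orthogonal vectors [8, 9], wiretap coset coding [15], random nested codes [16], and the Bernoulli race [17]. Rajaraman and Han [18] separate convex from linear bandits using curvature in the action, whereas our curvature is in the parameter.

## Appendix B Proof of Lemma 1

Let $H=\mathbb E\sum_{i\in S}\nabla f_{\tilde w}(x_i)\nabla f_{\tilde w}(x_i)^\top$, so that $\operatorname{tr}H\le K$. It suffices to show that $y^\top Hy\ge\mu/2$ for every unit vector $y$ in the span.

Changing the sign of $y$ if necessary, assume $y^\top\tilde w\le0$. Then
$$
w_t=\frac{\tilde w+ty}{\sqrt{1+t^2}}=\tilde w+ty+O(t^2)
$$
belongs to $\mathcal W$ for $t>0$, and $\ell_{\rm sq}(w_t)=t^2y^\top Hy+o(t^2)$ as $t\to0$.

Write $y=\sum_ja_j\nabla f_{\tilde w}(x_j)$ as a finite sum, and put $F(w)=\sum_ja_j(f_w(x_j)-f_{\tilde w}(x_j))$. This $C^1$ function vanishes on $\mathcal W^*$ and has $\nabla F(\tilde w)=y$. In particular $F(w_t)=t+o(t)$.

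The segment from $w_t$ to a nearest point of $\mathcal W^*$ lies within distance $O(t)$ of $\tilde w$, so $\|\nabla F\|=1+o(1)$ along it. Hence $D(w_t)\ge t-o(t)$, and Assumption 4 gives $y^\top Hy\ge\mu/2$.

If $\tilde w$ is isolated, then $D(w_t)=t+o(t)$ for every unit vector $y$ with $y^\top\tilde w\le0$. Thus $H\succeq\frac\mu2I$, and $d_w\le2d_\mu$. ∎

## Appendix C Proof of Lemma 2

Fix $X$ and $S$. Let $p$ and $q$ be the choice distributions under $w^*$ and $w$, and put $\Delta_i=f_{w^*}(x_i)-f_w(x_i)$. In Lagrange's identity, keep only the pairs that contain the outside option. This gives
$$
1-\Big(\sum_{i\in S\cup\{0\}}\sqrt{p_iq_i}\Big)^2\ge\sum_{i\in S}\big(\sqrt{p_iq_0}-\sqrt{p_0q_i}\big)^2=\sum_{i\in S}4\sqrt{p_0p_iq_0q_i}\,\sinh^2\frac{\Delta_i}4\ge\frac\kappa4\sum_{i\in S}\Delta_i^2 .
$$
Thus $\sum_i\sqrt{p_iq_i}\le1-\frac\kappa8\sum_i\Delta_i^2$. If $\Lambda(w)$ is the Phase I log-likelihood ratio of $w$ against $w^*$, it follows that
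$$
\mathbb Ee^{\Lambda(w)/2}\le e^{-n_1\kappa\ell_{\rm sq}(w)/8}.
$$

Take a $(1/n_1)$-net of $\mathcal W$ with at most $(3n_1)^{d_w}$ points. By Markov's inequality, with probability at least $1-1/T$ every net point satisfies
$$
\tfrac12\Lambda(w)\le-\tfrac18n_1\kappa\ell_{\rm sq}(w)+d_w\log(3n_1)+\log T .
$$
The function $\Lambda$ is $2n_1$-Lipschitz and $\Lambda(\hat w_0)\ge0$. So the net point $w$ nearest to $\hat w_0$ has $\Lambda(w)\ge-2$, and therefore $\ell_{\rm sq}(w)\le16d_wL/(\kappa n_1)$.

Assumption 4 now gives $\min\{D(w),\rho\}^2\le32d_wL/(\nu n_1)\le0.16\rho^2$. Hence $D(\hat w_0)\le0.4\rho+1/n_1\le\rho/2$. ∎

## Appendix D Proof of Lemma 3

Let $D_j$ be the distance to $\mathcal W^*$ after $j$ updates. Condition on a current iterate $w$ with $D=D(w)\le\rho$. Let $\tilde w$ be a nearest point of $\mathcal W^*$, and write $\ell=\ell_{\rm sq}(w)\ge\mu D^2/2$.

**Drift.** By Lemma 8, $\bar G:=\mathbb EG=\mathbb E\sum_{i\in S}a_i\Delta_i\nabla f_w(x_i)$. Cauchy–Schwarz gives $\mathbb E\sum_{i\in S}|\Delta_i|\le\sqrt{K\ell}$. Hence $\|\bar G\|\le\frac54\sqrt{K\ell}$, and
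$$
\bar G^\top(\tilde w-w)\ge\tfrac45\ell-\tfrac58D^2\sqrt{K\ell}\ge\big(\tfrac45-\tfrac58D\sqrt{2d_\mu}\big)\ell\ge0.7\,\ell .
$$
Put $\alpha=\eta\mu/4$. Since $\eta K\le1/4$,
$$
\|w+\eta\bar G-\tilde w\|^2\le D^2-\eta\ell\le(1-\alpha)^2D^2 .
$$

**Noise.** Assumption 2 gives $q_i\ge\kappa$ and $q_0\ge\sum_{i\in S}q_0q_i\ge|S|\kappa$. Therefore $\|G\|\le1/\kappa$ whichever choice is observed. Lemma 8 gives $\mathbb E\|G\|\le5K/2$, so $\mathbb E\|G\|^2\le3K/\kappa$.

**Iteration.** Let $s=8L/\varepsilon$. Then $s\eta\|G-\bar G\|\le1$ and $3s^2\eta^2K/\kappa=\alpha L$. Projection does not increase the distance to $\tilde w$. By Lemma 7 and convexity of $\log\cosh$, whenever $D_j\le\rho$,
$$
\mathbb E[\cosh(sD_{j+1})\mid\text{past}]\le e^{\alpha L}\cosh\big((1-\alpha)sD_j\big)\le e^{\alpha L}\cosh(sD_j)^{1-\alpha}.
$$
Let $E_j=\{D_0,\dots,D_{j-1}\le\rho\}$ and $\Phi_j=\mathbb E[\cosh(sD_j)\mathbf 1_{E_j}]$. Jensen's inequality gives $\Phi_{j+1}\le e^{\alpha L}\Phi_j^{1-\alpha}$, so
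$$
\log\Phi_j\le(1-\alpha)^jsD_0+L .
$$
Since $D_0\le\rho/2$, Markov's inequality gives $\mathbb P(E_j,\,D_j>\rho)\le2e^{L-s\rho/2}\le2e^{-3L}$.

Finally, $T\ge n_2\ge\varepsilon^{-2}$, so $(1-\alpha)^{n_2}D_0\le e^{-L}\le\varepsilon/2$. Hence $\mathbb P(E_{n_2},\,D_{n_2}>\varepsilon)\le2e^{-3L}$. The total failure probability is at most $2(T+1)e^{-3L}\le1/T$. ∎

## Appendix E Proof of Lemma 4

**Potential.** Let $U$ be the span in Lemma 1. The Hessian bound shows that each $g_{ti}$ has a component of norm at most $\varepsilon$ in $U^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying this to $U\oplus U^\perp$, and using $\log\det(I+A)\le\operatorname{tr}A$ on the second block, we get
$$
\log\det(V_{T+1}/\lambda)\le2d_\mu\log(1+T/\lambda)+T\varepsilon^2/\lambda\le2d_\mu L+1\le3d_\mu L .
$$
Since $\omega_t\le1/\lambda\le1$, we have $\det V_{t+1}/\det V_t\ge1+\omega_t\ge e^{\omega_t/2}$. This proves $\sum_t\omega_t\le6d_\mu L$.

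**Bias.** Let $p_t$ be the true choice distribution. By Lemma 8, $a_i\Delta_i=g_{ti}^\top\theta+e_i$ with $|e_i|\le3\varepsilon^2$. Consequently
$$
\mathbb E_{i\sim p_t}g_{ti}-\bar g_t=\operatorname{Cov}_{i\sim q_t}(g_{ti},\,p_{ti}/q_{ti})=C_t\theta+b_t,\qquad b_t:=\operatorname{Cov}_{i\sim q_t}(g_{ti},e_i).
$$
For every $v$ we have $|v^\top b_t|\le3\varepsilon^2\|v\|_{C_t}$. Cauchy–Schwarz over the rounds gives
$$
\Big\|\sum_{s<t}b_s\Big\|_{V_t^{-1}}\le3\varepsilon^2\sqrt T\le3B .
$$

**Noise.** Let $\xi_t=g_{t,i_t}-\mathbb E_{i\sim p_t}g_{ti}$ and $Z_t=\|\sum_{s<t}\xi_s\|_{V_t^{-1}}$. Conditionally on everything that precedes the choice $i_t$, the vector $V_t^{-1/2}\xi_t$ is centered and has norm at most $2/\sqrt\lambda\le1$. Its second moment is at most $\frac54\omega_t$, because $p_t\le\frac54q_t$.

Since $V_{t+1}\succeq V_t$, Lemma 7 shows that
$$
\cosh\big(Z_t/\sqrt{d_\mu}\big)\exp\Big(-\frac5{4d_\mu}\sum_{s<t}\omega_s\Big)
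$$
is a supermartingale. By Ville's inequality, with probability at least $1-1/T$ we have $Z_t\le\sqrt{d_\mu}\,(\log(2T)+7.5L)\le9B$ for all $t$.

To conclude, write $V_t(\hat\theta_t-\theta)=-\lambda\theta+\sum_{s<t}(b_s+\xi_s)$ and note that $\|\lambda\theta\|_{V_t^{-1}}\le\sqrt\lambda\,\varepsilon=B$. The three contributions sum to at most $13B=\beta$. ∎

## Appendix F Proof of Theorem 1

The first $t_0$ rounds cost at most
$$
t_0=O\Big(\frac{d_wL}{\nu\rho^2}+\frac{d_\mu L^2}{\nu\varepsilon^2}\Big)=O\Big(L^2\Big[\frac{d_w+d_\mu}{\nu\rho^2}+d_\mu^{3/4}\sqrt{T/\nu}\Big]\Big).
$$
This settles the case $t_0\ge T$. Otherwise, work on the events of Lemmas 2–4.

We use two properties of the revenue. First, the derivative of $R_t(S,\cdot)$ in a direction $v$ is $\operatorname{Cov}(r_{ti},v_i)$ under the current choice distribution, where $v_0=0$. In particular $R_t(S,\cdot)$ is 1-Lipschitz in the maximum norm.

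Second, $\max_SR_t(S,u)$ is non-decreasing in $u$. Indeed, $R_t(S,u)\ge a$ is equivalent to $\sum_{i\in S}e^{u_i}(r_{ti}-a)\ge a$. This inequality is preserved when we delete the items with $r_{ti}<a$ and then raise the utilities.

Fix $t>t_0$ and put $u_i=f_{\hat w}(x_{ti})+g_{ti}^\top\theta$, so that $|u_i-u^*_{ti}|\le\varepsilon^2/2$. Then $z_{ti}=u_i+\varphi(g_{ti})$, where
$$
\varphi(g)=g^\top(\hat\theta_t-\theta)+\beta\|g\|_{V_t^{-1}} .
$$
By Lemma 4, $\varphi$ is $2\beta$-Lipschitz in $\|\cdot\|_{V_t^{-1}}$, and $0\le\varphi(g_{ti})\le2\beta/\sqrt\lambda=26\varepsilon$. The two properties bound the regret of round $t$ by
$$
\varepsilon^2+R_t(S_t,z_t)-R_t(S_t,u).
$$

On the segment from $u$ to $z_t$, each utility minus $f_{\hat w}(x_{ti})$ lies in $[-\varepsilon,27\varepsilon]$. The choice probabilities on this segment are therefore at most $e^{28\varepsilon}q_t\le17q_t$. Also
$$
\operatorname{Var}_{i\sim q_t}\varphi(g_{ti})\le\mathbb E_{i\sim q_t}\big(\varphi(g_{ti})-\varphi(\bar g_t)\big)^2\le4\beta^2\omega_t .
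$$
Revenues have standard deviation at most $1/2$. Integrating the derivative along the segment gives $R_t(S_t,z_t)-R_t(S_t,u)\le5\beta\sqrt{\omega_t}$.

Phase III therefore costs at most
$$
\varepsilon^2T+5\beta\sqrt{6d_\mu LT}=O\big(d_\mu L^{3/2}\sqrt T+\varepsilon^2T\sqrt{d_\mu L}\big).
$$
Both terms are $O(L^2d_\mu^{3/4}\sqrt{T/\nu})$, by $d_\mu\le1/\nu$ and the definition of $\varepsilon$. The failure events add at most $3$ to the expected regret. ∎

## Appendix G Proofs of Theorem 2 and Proposition 1

### G.1 Technical Lemmas

**Lemma 5 (Cosets).** Let $k\ge24$ and $2\le M\le2^{\lfloor k/3\rfloor}$. There are disjoint sets $\mathcal C_1,\dots,\mathcal C_M\subset\{\pm1\}^k$ such that:

1. distinct words in their union differ in more than $k/25$ coordinates;
2. for each $J$, any set of at most $k/25$ coordinates of a uniform word in $\mathcal C_J$ consists of independent uniform signs.

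There are also $z_1,\dots,z_M\in\{\pm k^{-1/2}\}^k$ with $|z_l^\top z_{l'}|\le\vartheta:=2\sqrt{(\log M)/k}$ for all $l\ne l'$.

*Proof.* Let $n=\lfloor k/3\rfloor$, and let $G_0,G_1$ be independent uniform $k\times n$ matrices over $\mathbb F_2$. The binary entropy of $1/25$ is below $1/4$, so at most $2^{k/4}$ vectors have weight at most $k/25$. Call these vectors light.

The probability that $G_0y+G_1y'$ is light for some $(y,y')\ne0$ is at most $2^{2n+k/4-k}\le2^{-k/12}$. The probability that $x^\top G_0=0$ for some light $x\ne0$ is at most $2^{k/4-n}\le2^{1-k/12}$. These bounds sum to less than one, so we can fix matrices for which neither event occurs.

Take $M$ of the cosets $G_1y'+\operatorname{im}G_0$, written as signs. Excluding the first event gives disjointness and property 1. Excluding the second makes any $\lfloor k/25\rfloor$ rows of $G_0$ independent, which gives property 2.

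For independent uniform $z_l$, Hoeffding's inequality bounds the failure probability of each pair by $2M^{-2}$. A union bound finishes the proof. ∎

**Catalogs.** All our instances have unit revenues and two kinds of items. A *candidate* has utility $-\log K+\phi(w)$, and a *probe* has utility $\log(40\kappa)+\phi(w)$. We call the item's function $\phi$ its *offset*, and we always have $|\phi|\le1$. Contexts serve only as labels.

Since $\kappa K\le1/250$, every attraction $e^{f_w(x)}$ lies in $[40\kappa/e,\,e/K]$, and that of a probe is at most $1/(2K)$. Hence $p_0p_i\ge40\kappa/(e(1+e)^2)\ge\kappa$.

We include at least $K$ copies of each candidate type, so $N\ge2K$ and $\mathbb E|S|\ge K/2$. It follows that
$$
\ell_{\rm sq}(w)\ge\frac K{2N}\sum_{i\in[N]}\big(f_w(x_i)-f_{w^*}(x_i)\big)^2. \tag{1}
$$

**Lemma 6 (Hiding the best item).** There is an absolute constant $c_0\in(0,1)$ with the following property. Take the sets of Lemma 5 with $M\ge20$. Consider instances on one catalog, indexed by $J\in[M]$ and $\sigma\in\mathcal C_J$, with these true offsets:

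- a candidate of type $l\in[M]$ has offset $\Delta\mathbf 1\{l=J\}$, where $\Delta>0$;
- a *code probe* of type $j\in[k]$ has offset $\delta\sigma_j$;
- every other probe has offset at most $\delta'$ in absolute value.

Suppose that $m>0$ satisfies
$$
\kappa Km\delta^2\le c_0k,\qquad\kappa Km\delta'^2\le c_0,\qquad T\Delta^2\le c_0M. \tag{2}
$$
Then every policy has expected regret at least $\frac1{40}\min\{m,\Delta T\}$ on one of these instances.

*Proof.* **Reduction.** Let $KA_t$ be the number of probes in $S_t$, and let $KH_{tl}$ be the number of candidates of type $l$. An assortment with total attraction $v\le e$ earns $v/(1+v)$, and this function has slope at least $1/14$ on $[0,e]$. The optimal total attraction is $e^\Delta$. Hence the regret of round $t$ is at least
$$
\tfrac1{14}\big[\Delta(1-H_{tJ})+A_t/2\big]. \tag{3}
$$

Truncate the policy so that it offers only the empty set from the first round that would make $\sum_tA_t>m$. Let $E_J=\{\sum_tH_{tJ}>10T/M\}$. We will find an instance $(J,\sigma)$ on which the truncated policy has $\mathbb P(E_J)\le3/10$.

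On that instance, with probability at least $7/10$, the original policy has either $\sum_tA_t>m$ or $\sum_tH_{tJ}\le T/2$. The lemma then follows from (3).

**Simulation by coins.** Place $S_t$ in $K$ slots, and repeat the following trial until it produces an output. With probability $1/4$, output $0$. Otherwise pick a uniform slot. If it holds an item $i$, toss a coin with heads probability $Ke^{u_i^*}/3$, and output $i$ on heads.

A trial outputs $i$ with probability $e^{u_i^*}/4$, so the final output has the MNL distribution. The expected number of trials is at most four. Each offered item's coin is therefore tossed at most $3/K$ times in expectation per round. In particular, probe coins are tossed at most $3m$ times in expectation overall.

Candidate coins have heads probability in $[1/3,e/3]$. Probe coins have heads probability at most $1/6$ and of order $\kappa K$. Changing an offset by $x$ thus causes a Kullback–Leibler divergence of $O(x^2)$ per candidate toss and $O(\kappa Kx^2)$ per probe toss.

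Let $P_{J,\sigma}$ be the law of the simulated interaction. For any $\sigma\in\{\pm1\}^k$, let $Q_\sigma$ be its law when code probes have offsets $\delta\sigma_j$ and all other offsets are zero. Let $\bar Q_J$ and $\bar Q$ be the averages of $Q_\sigma$ over $\mathcal C_J$ and over the whole cube.

**Removing the other offsets.** Stop the interaction as soon as a chosen assortment triggers $E_J$, before its feedback is drawn. The stopped transcript determines $E_J$. By the chain rule and (2), the divergence between its laws under $Q_\sigma$ and $P_{J,\sigma}$ is
$$
O\big(\Delta^2T/M+\kappa Km\delta'^2\big)=O(c_0).
$$
For small $c_0$, Pinsker's inequality gives
$$
P_{J,\sigma}(E_J)\le Q_\sigma(E_J)+1/10. \tag{4}
$$

**Removing the coset.** Pool the tosses of all code probes of type $j$ into one i.i.d. sequence, and put $n=\lfloor1500m/k\rfloor$. The two possible laws of its first $n$ terms have total variation distance $O(\sqrt{n\kappa K\delta^2})=O(\sqrt{c_0})$. For small $c_0$, they therefore share a common component of mass $499/500$.

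A simulator of $Q_\sigma$ can thus draw these $n$ terms in advance while reading $\sigma_j$ with probability only $1/500$. Otherwise it reads $\sigma_j$ only if toss number $n+1$ is requested. For every $\sigma$, the expected number of coordinates read is at most
$$
\frac k{500}+\frac{3m}{n+1}\le\frac k{250}.
$$
So more than $k/25$ coordinates are read with probability at most $1/10$.

Given its random seed, the simulator is a decision tree in $\sigma$. By property 2, each path of length at most $k/25$ has the same probability under the uniform laws on $\mathcal C_J$ and on the cube. Hence
$$
\bar Q_J(E_J)\le\bar Q(E_J)+1/10. \tag{5}
$$

Finally, $\sum_J\sum_tH_{tJ}\le T$, so at most $M/10$ of the events $E_J$ occur at once. Some $J$ therefore has $\bar Q(E_J)\le1/10$. By (4) and (5), some $\sigma\in\mathcal C_J$ has $P_{J,\sigma}(E_J)\le3/10$. ∎

**Bumps.** Given a radius $\varrho\le1/2$, put $h=\varrho/5$. For each word $\sigma\in\bigcup_J\mathcal C_J$, define
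$$
u_\sigma=\frac{\varrho\,\sigma}{\sqrt k},\qquad\psi_\sigma(u)=\frac{h^2}6\Big(1-\frac{\|u-u_\sigma\|^2}{h^2}\Big)_+^3 .
$$
These functions are $C^2$, and their supports are disjoint by property 1. With $s=\|u-u_\sigma\|/h\le1$, the Hessian eigenvalues of $\psi_\sigma$ are $-(1-s^2)^2$ and $4s^2(1-s^2)-(1-s^2)^2$.

Hence any combination of the bumps with coefficients in $[-1,1]$ has Hessian norm at most $1$. Its value and gradient norm are at most $1/10$.

### G.2 Proof of Theorem 2

We prove the two terms separately, since their maximum is at least half their sum. Implicit constants may depend on $c_0$, and $C$ is chosen last. Since $d_\mu\ge1$, we have $\nu\le1/250$ and hence $d_\mu\ge C$.

**The $\sqrt T$ term.** Set
$$
k=\lfloor d_\mu/8\rfloor,\quad M=\lceil\nu^{-3}\rceil,\quad m=\frac{d_\mu^{3/4}\sqrt{T/\nu}}{\log^{1/4}M},\quad\varrho^2=\frac{c_0k^2}{\kappa Km},\quad\Delta=\frac{h^2}{6\vartheta}.
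$$
Lemma 5 applies because $d_\mu\ge C\log(1/\nu)$. Using $\kappa K=\nu d_\mu$, we obtain
$$
\varrho^2\asymp\frac{d_\mu}{\nu m},\qquad\Delta\asymp\frac{d_\mu^{3/2}}{\nu m\sqrt{\log M}}=\frac mT .
$$
The condition on $T$ ensures that $\varrho^2+4\Delta^2\le1/4$.

Write $w=(u,v,y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{d_w-2k}$. Half of the catalog consists of probes, divided equally among the $2k$ offsets given by the coordinates of $u$ and $v$. The other half consists of candidates, and type $l$ has offset
$$
\phi_l(w)=\frac12z_l^\top v-\sum_{l'\ne l}\frac{z_l^\top z_{l'}}\vartheta\sum_{\sigma\in\mathcal C_{l'}}\psi_\sigma(u).
$$
Assumption 2 holds by the bounds on the bumps.

For $\sigma\in\mathcal C_J$, take $w^*=(u_\sigma,\,2\Delta z_J,\,0)$. Then $\phi_J(w^*)=\Delta$. For $l\ne J$, the bump cancels the linear term exactly, so $\phi_l(w^*)=0$.

To check Assumption 4, put $\zeta=(u,v)$. By (1),
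$$
\ell_{\rm sq}(w)\ge\frac K{8k}\|\zeta-\zeta^*\|^2\ge\mu\|\zeta-\zeta^*\|^2 .
$$
We can reach $\mathcal W^*$ from $w$ by replacing $\zeta$ with $\zeta^*$ and shrinking $y$ to stay in the ball. Shrinking is needed only if $\|\zeta\|<\|\zeta^*\|\le1/2$. Since $\sqrt{1-t^2}$ is 1-Lipschitz on $[0,1/2]$, it moves $y$ by at most $\|\zeta-\zeta^*\|$. Thus $D(w)^2\le2\|\zeta-\zeta^*\|^2$, as required.

Apply Lemma 6 with $\delta=\varrho/\sqrt k$ and $\delta'=2\Delta/\sqrt k$. The first condition in (2) holds with equality. For the other two,
$$
\kappa Km\delta'^2\asymp\frac{\nu m^3}{T^2}\le\frac{d_\mu^{9/4}}{\sqrt{\nu T}}\le C^{-1/2},\qquad T\Delta^2\asymp\frac{m^2}T\le\frac{d_\mu^{3/2}}\nu\le\frac M{\sqrt{d_\mu}} .
$$
So both hold when $C$ is large. The regret is $\Omega(\min\{m,\Delta T\})=\Omega(m)$.

**The additive term.** Now take $k=d_w$. Define $\chi$ on $[0,\infty)$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=\min\{1,(s/\varrho-2)_+\}$. On $\mathcal W$, the function $\chi(\|w\|)$ is $C^2$, with value, gradient and Hessian bounded by $1$. It vanishes for $\|w\|\le2\varrho$, and it is at least $\|w\|^2/32$ for $\|w\|\ge4\varrho$.

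The catalog has three parts of equal size:

- candidates, where type $l$ has offset $\sum_{\sigma\in\mathcal C_l}\psi_\sigma(w)$;
- equally many code probes of each type $j$, with offset $\sum_\sigma\sigma_j\psi_\sigma(w)$;
- radial probes, with offset $\chi(\|w\|)$.

For $\sigma\in\mathcal C_J$, let $w^*$ be any point at distance $h/2$ from $u_\sigma$. The whole sphere of such points lies in $\mathcal W^*$, and on it $\psi_\sigma$ equals $b:=\frac{h^2}6(\frac34)^3$. We check the growth of the loss in three regions.

1. Suppose $s=\|w-u_\sigma\|/h\le1$. Then $D(w)\le h|s-\frac12|$ and $|(1-s^2)^3-(\frac34)^3|\ge\frac9{32}|s-\frac12|$. So every code probe has utility error $\Omega(\varrho D(w))$.
2. Suppose $s>1$ and $\|w\|\le4\varrho$. Then $D(w)\le6\varrho$. At most one bump is non-zero at $w$, and it belongs to a different word. By property 1, at least a $1/25$ fraction of the code probes have error at least $b=\Omega(\varrho D(w))$.
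3. Suppose $\|w\|>4\varrho$. Then $D(w)\le2\|w\|$, so every radial probe has error at least $\varrho D(w)/16$.

By (1), $\ell_{\rm sq}\ge c_1K\varrho^2D^2$ for an absolute constant $c_1>0$. Choose $\varrho^2=1/(2c_1d_\mu)$, which is at most $1/4$ for large $C$. Then Assumption 4 holds, and $b\asymp1/d_\mu$.

Apply Lemma 6 to the first $T_1=\lceil d_\mu^2d_w/\nu\rceil\le T$ rounds, with
$$
\Delta=\delta=b,\qquad\delta'=0,\qquad m=\frac{c_0d_w}{\kappa Kb^2},\qquad M=20+\lceil T_1b^2/c_0\rceil .
$$
The conditions (2) hold by construction. Also $M=O(d_w/\nu)$, which is at most $2^{\lfloor d_w/3\rfloor}$ because $d_w\ge C\log(1/\nu)$. Both $m$ and $bT_1$ are of order $d_\mu d_w/\nu$, which proves the second term. ∎

### G.3 Proof of Proposition 1

Take $M\ge20$, $k=\lceil16\log M\rceil$ and $d_w=k+M$. Then Lemma 5 applies, and $\vartheta\le1/2$. Put $\Delta=\sqrt{c_0M/T}$, and let the parameter set be the simplex with vertices $w^{(l)}=\Delta(z_l,e_l)$, where $e_l$ is the $l$-th basis vector of $\mathbb R^M$.

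Half of the items are probes, divided equally among the offsets $w_1,\dots,w_k$. The others are candidates, and type $l$ has offset $w_{k+l}$. The true parameter is a vertex $w^{(J)}$.

Suppose $w$ puts total barycentric weight $a$ on the other vertices. Then $\|w-w^{(J)}\|^2\le6\Delta^2a^2$. The first $k$ coordinates of $w-w^{(J)}$ have inner product at most $-\Delta a/2$ with $z_J$. By (1),
$$
\ell_{\rm sq}(w)\ge\frac{K\Delta^2a^2}{16k}\ge\frac K{96k}\|w-w^{(J)}\|^2 .
$$
So Assumption 4 holds with $d_\mu=48k=O(\log d_w)$.

Apply Lemma 6 with no code probes, $\delta=0$, $\delta'=\Delta$ and $m=\Delta T$. The conditions (2) hold because $T\Delta^2=c_0M$ and, for $T\ge M^3$, $T\Delta^3\le c_0$. The regret is at least $\Delta T/40=\Omega(\sqrt{d_wT})$. ∎

## Appendix H Auxiliary Lemmas

**Lemma 7 (after Pinelis [19]).** Let $a$ be a fixed vector, and let $\zeta$ be a centered random vector with $\|\zeta\|\le1$. Then
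$$
\mathbb E\cosh\|a+\zeta\|\le\cosh\|a\|\cdot\exp(\mathbb E\|\zeta\|^2).
$$

*Proof.* The Hessian of $y\mapsto\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|\le\cosh\|y\|$. So for $t\in[0,1]$, the second derivative of $t\mapsto\cosh\|a+t\zeta\|$ is at most $\|\zeta\|^2e^t\cosh\|a\|$. In Taylor's formula the linear term has mean zero, and $\int_0^1(1-t)e^t\,dt\le1$. ∎

**Lemma 8 (Likelihood ratios).** Let $\tilde w\in\mathcal W^*$ and $w\in\mathcal W$ satisfy $\|w-\tilde w\|\le D\le1/10$. Fix $X$ and $S$, and let $p$ and $q$ be the choice distributions under $\tilde w$ and $w$. Put $\Delta_i=f_{\tilde w}(x_i)-f_w(x_i)$, with $\Delta_0=0$ and $\nabla f_w(x_0)=0$. Then for all $i\in S\cup\{0\}$,
$$
|\Delta_i|\le D,\qquad|\Delta_i-\nabla f_w(x_i)^\top(\tilde w-w)|\le\frac{D^2}2,\qquad\frac{p_i}{q_i}\le\frac54,\qquad\frac{p_i}{q_i}-\frac{p_0}{q_0}=a_i\Delta_i,
$$
where $a_i\in[\frac45,\frac54]$ and $|a_i-1|\le\frac52D$.

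*Proof.* The first two bounds follow from Taylor's theorem. We have $p_i/q_i=e^{\Delta_i}/Z$, where $Z=\sum_jq_je^{\Delta_j}\in[e^{-D},e^D]$. Thus $p_i/q_i\le e^{2D}$, and the mean value theorem gives $a_i\in[e^{-2D},e^{2D}]$. ∎
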